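# Pricing and Stocking Under Contextual Demand and Carry-Over: A Tight Prophet Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that adapts its price to market conditions also changes its safety stock, so units bought for one period can be unwanted in the next. Han, Ding and Zhang recently studied this problem with lost sales and stated sublinear regret bounds against a myopic benchmark. We determine how much of that benchmark can be earned. If $\tau$ is the newsvendor fractile at the highest price, the best guaranteed fraction is exactly $1/(1+\tau)$, whether the model is known or learned from censored sales. With contexts known $k$ periods ahead, the best guaranteed fraction of the profit of a prophet who knows all contexts is exactly $1/(1+\tau^{k+1})$. Both constants are tight for all costs, price ranges and positive carry-over rates; when lost sales are penalized, profit is measured from a fixed baseline. Even under strong concavity, a quarter of the benchmark can be out of reach. We also find the exact floor on demand that restores sublinear regret.

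## 1 Introduction

Retailers increasingly choose prices and orders from contextual data such as weather, holidays and web traffic. Learning algorithms for this task are often compared with a *myopic benchmark*, which solves each period's price-setting newsvendor problem separately. The comparison presumes that stock left by one optimal decision does not obstruct the next. With additive noise, this holds when either the context or the price is fixed. It can fail when both vary, because the optimal safety stock grows with the price.

We study the model of Han, Ding and Zhang [2026], henceforth HDZ. Demand is a combination of $K$ basis functions of context and price, plus independent noise. Unmet demand is lost and unobserved, and a fraction $\rho$ of leftover stock carries over. HDZ state regret bounds of $\tilde{\mathcal O}(K\sqrt T)$ under strong concavity and $\tilde{\mathcal O}(K^{2/3}T^{2/3})$ in general. They use a queueing argument to bound the cost of infeasible inventory targets. We show that this cost can be linear in $T$ for every policy, so their Theorems 4.1 and 4.3 do not hold under the listed assumptions alone. We then find the best guarantee that does hold.

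Two effects compete. Unwanted stock can cost more than the benchmark earns, and following the myopic targets can lose money. On the other hand, a context can make a low price attractive only by adding demand, which brings riskless revenue and absorbs leftovers.

| Paper | Context | Carry-over | Setting | Guarantee | Impossibility |
|---|---|---|---|---|---|
| Chen et al. [2024] | No | Yes | Twice differentiable | Regret $T^{3/5}$ | $T^{3/5}$ |
| Han, Liang et al. [2026] | Yes | No | Nonparametric | Sublinear regret | Matching |
| HDZ, as stated | Yes | Yes | Concave; general | Regret $\sqrt T$; $T^{2/3}$ | $T^{2/3}$ (general) |
| **Theorems 1, 2** | Yes | Yes | General | Fraction $\frac1{1+\tau^{k+1}}$ | $\frac1{1+\tau^{k+1}}$ |
| **Theorem 3** | Yes | Yes | Concave | Fraction $2-\sqrt2$ | $3/4$ |
| **Theorem 4** | Yes | Yes | Demand at least $d$ | Rate of $\rho=0$, if $d\ge d^*$ | $\Omega(T)$, if $d<d^*$ |

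*Table 1: Guarantees for joint pricing and inventory control. Logarithmic factors are omitted.*

Our contributions are as follows.

1. **A Tight Prophet Inequality.** We find the optimal fraction $1/(1+\tau^{k+1})$ for every forecast length $k$. For $k=0$ it is also the optimal fraction of the myopic benchmark, and it can be learned from sales. The hard instance has two i.i.d. contexts and demand linear in price.
2. **The Effect of Concavity.** Concavity raises the cost-independent guarantee above $1/2$. It cannot raise it above $3/4$, even under all six assumptions of HDZ.
3. **An Exact Feasibility Threshold.** If demand never falls below an explicit level $d^*$, regret bounds proved without carry-over remain valid up to a constant. Any smaller floor permits linear regret.

### 1.1 Related Work

**Joint pricing and inventory control.** Chen et al. [2021; 2024] study censored demand without contexts. Han, Liang et al. [2026] obtain contextual minimax rates without carry-over and leave inventory dynamics open. Hazard-rate conditions are standard for the single-period problem [Petruzzi and Dada, 1999; Kocabıyıkoğlu and Popescu, 2011], and the hazard-rate inequality used after Corollary 2 is familiar from that literature.

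**Inventory control.** Veinott [1965] showed that myopic policies are optimal when their targets remain feasible. Levi et al. [2007] showed that they can be arbitrarily bad under general demand processes. Their approximation guarantees concern costs, without pricing, against a policy with the same information. The queueing analysis of infeasible targets is due to Huh and Rusmevichientong [2009]. It was extended to features by Ding et al. [2024] and to general capacity sets by Pineci and Xu [2026]. We use this idea in Theorem 4.

**Prophet inequalities.** The classical constant $1/2$, and the use of a rare large reward to show tightness, come from optimal stopping [Krengel and Sucheston, 1978]. Kessel et al. [2022] treat goods that arrive exogenously, and Merlis et al. [2024] study reward lookahead in general MDPs. In our problem supply is chosen, and the obstacle is having too much of it.

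**Notations.** We write $u^+=\max\{u,0\}$, and $\mathbf I\{E\}$ is the indicator of $E$.

## 2 Basic Setting

Prices lie in $[p_{\min},P]$ with $0<p_{\min}<P$. The holding cost is $h>0$, the lost-sales penalty is $b\ge0$, and $\rho\in[0,1]$. Define
$$\tau=\frac{P+b}{P+b+h}.$$
Demand is $D_t=\lambda(x_t,p_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. with mean zero and support $[\underline\epsilon,\overline\epsilon]$. We rewrite it as
$$D_t=\ell(x_t,p_t)+\xi_t,\qquad \ell=\lambda+\underline\epsilon,\qquad \xi_t=\epsilon_t-\underline\epsilon\in[0,M].$$
Thus $\ell$ is the demand that is certain to occur. Let $F$ and $f$ be the distribution function and density of $\xi$. Contexts are independent of the noise and are otherwise arbitrary, unless stated to be i.i.d.

**Decision dynamics.** Starting from $I_1=0$, period $t$ proceeds as follows.

1. The seller sees $x_t$ and chooses a price $p_t$ and a stock level $y_t\ge I_t$.
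2. It observes the sales $\min\{D_t,y_t\}$.
3. Its profit is $p_t\min\{D_t,y_t\}-b(D_t-y_t)^+-h(y_t-D_t)^+$.
4. The next inventory is $I_{t+1}=\rho(y_t-D_t)^+$.

Call $z_t=y_t-\ell(x_t,p_t)$ the *safety stock*, and put
$$S(z)=\mathbb E\min\{\xi,z\},\qquad L(p,z)=(p+b+h)S(z)-hz.$$
Expected profit equals $Q-b\,\mathbb E\xi$, where
$$Q(x,p,y)=p\,\ell(x,p)+L(p,z).$$
We use $Q$ as the reward. For $b=0$ it is the expected profit. For $b>0$ the constant shift leaves regret unchanged. Some shift is needed for ratios, since the unshifted benchmark can be negative.

**Full information benchmarks.** Let $G(x,p)=\max_yQ(x,p,y)$ and $G^*(x)=\max_pG(x,p)$. The myopic benchmark is $\mathrm{MYO}=\mathbb E\sum_tG^*(x_t)$. A policy with expected total reward $\mathrm{ALG}$ has regret $\mathcal R(T)=\mathrm{MYO}-\mathrm{ALG}$.

A *$k$-lookahead policy* also knows $x_{t+1},\dots,x_{t+k}$ in period $t$. HDZ's setting is $k=0$. The *prophet* knows the model and all contexts, and sees past demands uncensored. It does not know future noise and must respect $y_t\ge I_t$. Its optimal reward satisfies $\mathrm{OPT}\le\mathrm{MYO}$. All our impossibility results allow the policy to know the model and see past demands uncensored.

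**Assumptions.** We impose the following throughout.

**Assumption A.** *The context space is compact, and $\ell$ is continuous and nonnegative. The density $f$ is bounded, continuous and positive on $(0,M)$.*

Nonnegativity of $\ell$ says only that demand is nonnegative. We call the noise *smooth* if $f$ also tends to zero at both endpoints, so that $S$ is $C^2$ on $\mathbb R$.

The six assumptions of HDZ are: (1) a finite basis expansion of $\lambda$; (2) $Q$ is $C^1$; (3) bounded noise with density bounded below near the critical quantiles; (4) interior optimal prices; (5) $G$ is strongly concave in $p$; and (6) $Q$ is $C^2$ in $(p,y)$. Assumption A implies (3). Smooth noise and a $C^2$ function $\ell$ give (2) and (6). Any single instance satisfies (1), with $\lambda$ itself as the basis function.

**Proposition 1.** *The function $L(p,\cdot)$ is concave, vanishes at $0$, and has the unique maximizer $z(p)=F^{-1}\big(\frac{p+b}{p+b+h}\big)$. The value $V(p)=L(p,z(p))$ is nonnegative, increasing, convex and $C^2$, with $V'(p)=S(z(p))$. Moreover, $G(x,p)=p\,\ell(x,p)+V(p)$.*

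*Proof.* We have $\partial_zL=p+b-(p+b+h)F(z)$. Its zero $z(p)$ is increasing and $C^1$ by Assumption A. Differentiating $L(p,z(p))$ gives the formula for $V'$, and the other claims follow. ∎

Write $\bar z=z(P)$ and $\bar V=V(P)$. Then $F(\bar z)=\tau$ and $G^*(x)\ge G(x,P)\ge\bar V$.

## 3 Algorithm Design

We first assume that the model is known. The algorithm randomizes between two rules with complementary weaknesses.

The rule **Clear** charges the myopic price and stocks only the certain demand. It never has leftovers and gives up at most $\bar V$ per period.

The rule **Plan** keeps $z_t\le\bar z$. Call period $t$ a *reset* if $\xi_t\ge\bar z$. A reset has probability $1-\tau$ and empties the shelf. A *cycle* begins in period 1 and after each reset. The first $k+1$ periods of a cycle are *early*, and the others are *late*.

When a cycle begins in period $s$, the contexts of its early periods are known. Plan maximizes their expected reward by solving
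$$J_t(I)=\max_{p,\ I-\ell(x_t,p)\le z\le\bar z}\Big\{p\,\ell(x_t,p)+L(p,z)+\mathbb E\big[\mathbf I\{\xi<\bar z\}\,J_{t+1}(\rho(z-\xi)^+)\big]\Big\}\tag{1}$$
for $I\in[0,\bar z]$, with $J_{\min\{s+k,T\}+1}=0$. The maxima exist by continuity and compactness. Let $U_s=J_s(0)$. In late periods, Plan uses price $P$ and safety stock $\bar z$. This is feasible because $I_t\le\bar z$, and it earns at least $\bar V$.

> **Algorithm 1: Plan or Clear**
>
> 1. Set $\gamma=\tau^{k+1}$. Choose Clear with probability $\gamma/(1+\gamma)$, and Plan otherwise. Keep this choice throughout.
> 2. **Clear:** choose $p_t\in\arg\max_pG(x_t,p)$ and $z_t=0$.
> 3. **Plan:** follow (1) in early periods, and use $(p_t,z_t)=(P,\bar z)$ in late periods. After a stockout, begin a new cycle with probability $(1-\tau)/(1-F(z_t))$.

The last step handles censoring. Sales do not reveal whether $\xi_t\ge\bar z$, but the stated probability is the conditional probability of this event given a stockout. The next inventory and the declared reset therefore have the same joint law as the next inventory and the true reset. We may analyze Plan as if it saw true resets.

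## 4 Regret Analysis

We first show that Algorithm 1 attains the optimal fraction for general revenue functions. We then consider strong concavity, and finally determine when the whole benchmark is attainable.

### 4.1 General Revenue Function

**Theorem 1.** *For every instance, horizon and $k\ge0$, Algorithm 1 earns at least $\mathrm{OPT}/(1+\tau^{k+1})$. For $k=0$, it earns at least $\mathrm{MYO}/(1+\tau)$.*

*Proof.* Condition on the contexts and write $G_t^*=G^*(x_t)$.

We may assume that the prophet keeps $z_t\le\bar z$. Indeed, it can simulate any policy, charge the same prices, and use safety stocks $\min\{z_t,\bar z\}$. By induction its inventory is at most $\min\{I_t,\bar z\}$, so this is feasible. No reward is lost, because $L(p,\cdot)$ decreases on $[\bar z,\infty)$.

The prophet then begins every cycle with an empty shelf. A cycle begins at $s$ with probability $w_s$, where $w_1=1$ and $w_s=1-\tau$ for $s\ge2$. Conditional on the past, its early periods earn at most $U_s$ in expectation. Period $t$ is late exactly when $t\ge k+2$ and the preceding $k+1$ periods contain no reset. The latter event has probability $\gamma$. Hence
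$$\mathrm{OPT}\le\Lambda:=\sum_{s=1}^Tw_sU_s+\gamma\sum_{t=k+2}^TG_t^*.$$
The two rules satisfy
$$\mathrm{Plan}\ge\sum_{s=1}^Tw_sU_s+\gamma\sum_{t=k+2}^T\bar V,\qquad \mathrm{Clear}\ge\sum_{t=k+2}^T(G_t^*-\bar V).$$
Thus $\mathrm{ALG}=(\mathrm{Plan}+\gamma\,\mathrm{Clear})/(1+\gamma)\ge\Lambda/(1+\gamma)$. For $k=0$ we have $U_s=G_s^*$, so $\Lambda=\sum_tG_t^*$. ∎

The constant is optimal for every choice of the cost parameters.

**Theorem 2.** *Fix $h$, $b$, the price range, $\rho\in(0,1]$, $k\ge0$ and $\varepsilon>0$. There is an instance with i.i.d. contexts $x_t\in\{0,1\}$, smooth noise and demand*
$$D_t=\beta x_t(P-p_t)+\xi_t$$
*on which, for all large $T$, every $k$-lookahead policy satisfies*
$$\mathrm{ALG}\le\Big(\frac1{1+\tau^{k+1}}+\varepsilon\Big)\mathrm{OPT}.$$

Since $\mathrm{OPT}\le\mathrm{MYO}$, both parts of Theorem 1 are tight. The instance satisfies HDZ's assumptions (1), (2), (3) and (6), with $K=2$.

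Context 1 is a rare chance for a discount, which pays only if the shelf is nearly empty. We balance the gain from holding safety stock against the risk of spoiling a discount just beyond the forecast window.

*Proof.* **Construction.** Fix $\eta\in(0,1)$, and choose $n$ with $\mathbb P(\mathrm{Bin}(n,1-\tau)\ge2)>1-\eta$. Put $\iota=\beta P+\beta P/(1-\tau)$, and choose $\beta>0$ so small that
$$\iota+(k+1)(1+P)\beta\le\rho^{k+1}\eta.\tag{2}$$
Let $\pi=\mathbb P(x_t=1)$ be small, and define
$$W=\beta\max_pp(P-p),\qquad\delta=\gamma\pi W,\qquad q=\frac{h+\delta}{P+b+h}\ge1-\tau.$$
Choose smooth noise $\xi$ on $[0,1]$ that can be coupled with $\xi^0\sim\mathrm{Bernoulli}(q)$ so that $\mathbb E|\xi-\xi^0|\le\pi^2/(P+b+h)$. As $\pi\to0$, $\xi$ converges in law to $\mathrm{Bernoulli}(1-\tau)$. Therefore $F(\beta)\to\tau$, and for small $\pi$,
$$\mathbb P(\xi_1+\dots+\xi_n>1)\ge1-\eta.\tag{3}$$

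Let $u=\min\{1,z^+\}$. For the Bernoulli noise, $L(p,z)\le u(\delta-q(P-p))$, with equality for $z\in[0,1]$. Passing to $\xi$ changes $L$ by at most $\pi^2$. Consequently,
$$\bar V\ge\delta-\pi^2,\qquad Q\le(P-p)(x\beta p-qu)+\delta u+\pi^2.\tag{4}$$

**Policies with lookahead.** If $I_t\ge\iota$, then $z_t\ge\beta P/(1-\tau)$. This number is at most 1 by (2), so $qu_t\ge\beta P$. The first term in the bound on $Q$ is then nonpositive. It follows that
$$Q_t\le W\,\mathbf I\{x_t=1,\ I_t<\iota\}+\delta\,\mathbf I\{z_t\ge\eta\}+\delta\eta+\pi^2.\tag{5}$$

Let $a_t=\mathbb P(z_t\ge\eta)$, and consider the event
$$E_t=\{z_t\ge\eta\}\cap\{\xi_t,\dots,\xi_{t+k}\le\beta\}.$$
On $E_t$, we have $y_t\ge\eta$, and each of these $k+1$ demands is at most $(1+P)\beta$. Since $I_{s+1}\ge\rho y_s-D_s$ and $y_s\ge I_s$, inequality (2) gives $I_{t+k+1}\ge\iota$, whatever the later decisions are.

The event $E_t$ has probability $a_tF(\beta)^{k+1}$. It is independent of $x_{t+k+1}$, which is unknown when $z_t$ is chosen. Thus
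$$\mathbb P(x_{t+k+1}=1,\ I_{t+k+1}<\iota)\le\pi\big(1-a_tF(\beta)^{k+1}\big).$$
Sum (5) and use $\delta=\gamma\pi W$. For $t\le T-k-1$, the coefficient of $a_t$ is $\pi W(\gamma-F(\beta)^{k+1})$. Hence
$$\frac{\mathrm{ALG}}{\pi WT}\le1+\eta+\big|\gamma-F(\beta)^{k+1}\big|+\frac{k+1}T+\frac\pi W.\tag{6}$$

**The prophet.** Treat contexts after $T$ as zero, and use the following policy.

- If $x_t=\dots=x_{t+n}=0$, charge $P$ and stock $\bar z$, earning $\bar V$.
- If $x_t=1$ and $I_t=0$, maximize $p(P-p)$ and hold no safety stock, earning $W$.
- Otherwise charge $P$ and order nothing.

Inventory stays in $[0,\bar z]$, so the third rule earns $L(P,I_t)\ge0$. In the $n$ periods before any context 1, the first rule is not used, and $I_{s+1}\le(I_s-\xi_s)^+$. By (3), that context finds an empty shelf with probability at least $1-\eta$. If it occurs within the first $n$ periods, the shelf is certainly empty. By (4),
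$$\frac{\mathrm{OPT}}{\pi WT}\ge1-\eta+(1-\pi)^{n+1}\Big(\gamma-\frac\pi W\Big).\tag{7}$$
For small $\pi$ and large $T$, the ratio of (6) to (7) is arbitrarily close to $(1+\eta)/(1-\eta+\gamma)$. Taking $\eta$ small completes the proof. ∎

**Remark.** With exact estimates, HDZ's commitment phase charges the myopic price and stocks the larger of the myopic target and $I_t$. On this instance it loses money. As $\pi\to0$, (4) gives $\bar z\to1$, and the myopic price in context 1 tends to the maximizer $p^\circ<P$ of $p(P-p)$. In context 0 the myopic price is $P$. If $(x_{t-1},x_t)=(0,1)$ and $\xi_{t-1}\le\beta$, then $u_t\ge\rho/2$ for small $\beta$. By (4), the expected reward in each period $t\ge2$ is at most
$$\pi\big[2W-\tau(1-\tau)\rho(P-p^\circ)/2+o(1)\big].$$
This is negative for small $\beta$, since $W=\mathcal O(\beta)$.

Learning does not reduce the optimal fraction.

**Corollary 1.** *Suppose contexts are i.i.d., an upper bound on demand is known, and $\lambda=\theta^{*\top}\phi$ for a known continuous $\phi$. Suppose $\mathbb E\phi\phi^\top$ is nonsingular under uniform prices. Then a policy that sees only contexts, inventory and sales earns*
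$$\frac{\mathrm{MYO}}{1+\tau}-\mathcal O\big(T^{2/3}\sqrt{\log T}\big),$$
*where the implied constant depends on the instance.*

*Proof.* Following HDZ, explore for $n=\lceil T^{2/3}\rceil$ periods with uniform prices and enough stock to reveal demand. Fit $\hat\lambda$ by least squares. Then order nothing until the shelf is empty, which takes $\mathcal O(1)$ expected periods.

Let $\delta=\sqrt{\log T/n}$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-\mathcal O(1/T)$ both $\hat\lambda$ and the empirical distribution function of the noise have uniform error $\mathcal O(\delta)$. The failure event costs $\mathcal O(1)$ in expectation, so we work on this event.

Profit is Lipschitz in demand, and $f$ is bounded below near the critical quantiles. Hence the plug-in price $\hat p(x)$, computed from $\hat\lambda$ and the residuals, satisfies $G(x,\hat p(x))\ge G^*(x)-\mathcal O(\delta)$. The plug-in target $\hat y(x,p)$ has safety stock $z(p)+\mathcal O(\delta)$.

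Each rule below stocks the larger of its target and $I_t$. Since $I_t\le z_{t-1}^+$, its safety stock lies between the current target safety stock and the largest positive part of those used so far.

The first rule charges $\hat p(x_t)$ and targets $\hat\lambda$ plus the smallest residual. Its safety stock is $\min_{i\le n}\xi_i+\mathcal O(\delta)$. For large $T$ this minimum lies in $[0,z(p_{\min})]$, where $L\ge0$. The rule earns at least $\mathbb EG^*-\bar V-\mathcal O(\delta)$ per period.

The second rule charges $\hat p(x_t)$ if $I_t=0$ and $P$ otherwise, and targets $\hat y$. Its safety stock is at most $\bar z+\mathcal O(\delta)$. So $\{I_t=0\}$ has probability at least $1-\tau-\mathcal O(\delta)$, and it is independent of $x_t$. The rule earns at least $(1-\tau)\mathbb EG^*+\tau\bar V-\mathcal O(\delta)$ per period.

Choose the rules with probabilities $\tau/(1+\tau)$ and $1/(1+\tau)$. The total error is $\mathcal O(n+T\delta)$. ∎

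### 4.2 Strongly Concave Revenue Function

As $\tau\to1$, the optimal fraction of the myopic benchmark falls to $1/2$. Concavity improves this limit, but a constant loss remains.

**Theorem 3.**

*(a) If $G(x,\cdot)$ is concave for every $x$, a policy with constant safety stock and no lookahead earns at least $(2-\sqrt2)\,\mathrm{MYO}$.*

*(b) For every $k$ and $\varepsilon>0$, there is an instance satisfying all six assumptions of HDZ on which every $k$-lookahead policy earns at most $(3/4+\varepsilon)\,\mathrm{MYO}$ for large $T$. It has i.i.d. contexts, $b=0$, $\rho=1$, and demand decreasing in price.*

*Proof of (a).* Parametrize the price interval affinely by $[0,1]$, and let $c=2-\sqrt2$. Hold safety stock $z(c)$, which is always feasible, and choose the price that maximizes the current reward $H$. Fix a context, and let $W=G(a)$ be the maximum of $G$.

If $a\ge c$, concavity and $G(0)\ge0$ give $H\ge G(c)\ge cW$. If $a<c$, concavity and $W\ge G(1)\ge\bar V$ give
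$$H\ge G(c)\ge(1-c)W+c\bar V.$$
The function $L(\cdot,z(c))$ is the tangent to $V$ at $c$. Charging $a$ therefore gives
$$H\ge W-cV'(c)\ge W-\frac{c\bar V}{1-c}.$$
Add the first inequality to $1-c$ times the second. This yields $H\ge\frac{2(1-c)}{2-c}W=cW$. ∎

*Proof of (b).* We make inventory move so slowly that it cannot follow the contexts.

**Construction.** Set $P=1$. Let $m$ be the linear interpolation of $m(j)=j-1+2^{-j}$ at the integers $j\ge-1$. It is convex with slopes in $[0,1)$. On $[0,1]$ define
$$v_0(p)=\sup_{j\ge0}\{jp-m(j)\}.$$
This function is continuous and convex, vanishes on $[0,1/2]$, and satisfies $v_0(p)\le p$. By convex duality,
$$\max_{p\in[0,1]}\{sp-v_0(p)\}=m(s)\qquad(s\ge-1).\tag{8}$$

Fix $\eta\in(0,1/2)$. Choose $v$ with $|v-v_0|\le\eta$ and $v(0)=v'(0)=0$, such that $v''$ is continuous and positive on $(0,1]$ and tends to infinity at $0$. For example, smooth a finite maximum in the definition of $v_0$ and add a small multiple of $p^{3/2}$.

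For a small holding cost $h$, define the noise by
$$F^{-1}\Big(\frac p{p+h}\Big)=z(p)=(p+h)v'(p)-v(p),\qquad0\le p\le1.$$
Its density at $z(p)$ is $h/((p+h)^3v''(p))$. Spread the remaining mass $h/(1+h)$ over a further unit interval, keeping the noise smooth. Since $\frac d{dp}S(z(p))=hv''(p)$, we obtain
$$S(z(p))=hv'(p),\qquad V=hv\text{ on }[0,1],\qquad\mathbb E\xi\le h(v'(1)+1).$$

Take an integer $N>2/\eta$, and define
$$g_1(p)=p+2\eta-\tfrac\eta2(p^2+p^N),\qquad g_0(p)=1+g_1(1-p).$$
These functions are strongly concave and have maximizers in $(0,1)$. They exceed $p$ and $2-p$, respectively, by between $\eta$ and $2\eta$. Choose $p_{\min}>0$ below both maximizers. For $x\in[0,1]$ set
$$g_x=xg_1+(1-x)g_0,\qquad\ell(x,p)=h\,\frac{g_x(p)-v(p)}p.$$
Then $0\le\ell\le3h/p_{\min}$ and $G(x,\cdot)=hg_x$, so all six assumptions hold. Demand decreases in price, because $g_x(p)/p$ decreases and $v(p)/p$ increases. Let $x_t=1$ with probability $2/3$ and $x_t=0$ otherwise. Then $\mathrm{MYO}\ge4hT/3$.

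**Reward bound.** Put $\tilde z_t=\max\{z_t,z(p_{\min})\}$ and $s_t=S(\tilde z_t)/h$. We have $L(p_t,z_t)\le L(p_t,\tilde z_t)$. The function $L(\cdot,\tilde z_t)$ is affine with slope $hs_t$ and lies below $h(v_0+\eta)$ on $[0,1]$. By (8),
$$L(p,\tilde z_t)\le h\big(s_tp-m(s_t)+\eta\big).$$
A second use of (8) gives $Q_t\le h(H_{x_t}(s_t)+4\eta)$, where
$$H_1(s)=m(s+1)-m(s),\qquad H_0(s)=2+m(s-1)-m(s).$$
Both functions are bounded and 1-Lipschitz. At integers $j\ge0$ they equal $1-2^{-j-1}$ and $1+2^{-j}$. By interpolation,
$$\tfrac23H_1(s)+\tfrac13H_0(s)=1\qquad(s\ge0).\tag{9}$$

**Slow movement.** As a function of $z_t$, the quantity $s_t$ is nondecreasing, $(1/p_{\min})$-Lipschitz and bounded by $v'(1)+1$. Also,
$$z_t\ge z_{t-1}-\xi_{t-1}-3h/p_{\min}.$$
So the expected downward movement of $s_t$ is $\mathcal O(h)$ per period. Its total upward movement exceeds its total downward movement by at most $v'(1)+1$. Therefore
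$$\sum_{t>k+1}\mathbb E|s_t-s_{t-k-1}|\le C(1+hT),$$
with $C$ independent of $h$, $T$ and the policy. Since $s_{t-k-1}$ is independent of $x_t$, identity (9) gives
$$\mathrm{ALG}\le hT\big(1+4\eta+\mathcal O(h+1/T)\big).$$
Choose $\eta$ small, then $h$ small, and then $T$ large. ∎

### 4.3 Inventory Feasibility

We now identify the condition missing from HDZ's theorems. For given noise, costs, price range and $\rho$, define
$$d^*=\frac1P\max_p\Big\{p\big(\rho\bar z-z(p)\big)-\big(\bar V-V(p)\big)\Big\}.\tag{10}$$

**Theorem 4.** *Let $d\ge0$.*

*(a) If $d\ge d^*$ and $\ell\ge d$, the myopic decisions are always feasible. Moreover, any policy for $\rho=0$ with stock levels in $[0,Y]$ and regret $\mathcal R_0(T)$ can be converted, without knowing the model, into a policy with*
$$\mathcal R(T)\le C(1+Y)\,\mathcal R_0(T).$$
*The constant $C$ depends only on the noise, costs and price range.*

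*(b) If $d<d^*$, there is an instance with this noise, i.i.d. contexts, and $\ell\ge d$ decreasing in price, on which every policy, including the prophet, has $\mathcal R(T)=\Omega(T)$. If the noise is smooth, all six assumptions of HDZ hold.*

*Proof of (a).* Let $\Delta(x,p)=G^*(x)-G(x,p)$. Since $G^*(x)\ge Pd+\bar V$, definition (10) gives
$$\rho\bar z-\ell(x,p)-z(p)\le\Delta(x,p)/p.\tag{11}$$
Every myopic target is therefore at least $\rho\bar z$, whereas a myopic decision leaves at most $\rho\bar z$. This proves feasibility.

Let $(p_t,\hat y_t)$ be the decisions of the given policy. Stock $y_t=\max\{\hat y_t,I_t\}$, and report to the policy the minimum of the sales and $\hat y_t$. This equals $\min\{D_t,\hat y_t\}$, so the policy behaves exactly as it would for $\rho=0$.

Put $\psi(u)=\min\{u,u^2\}$ and
$$c(p,z)=V(p)-L(p,z)=(p+b+h)\int_{z(p)}^z\big(F(w)-F(z(p))\big)\,dw.$$
The density is bounded, and it is continuous and positive at $\bar z$. So for all $p$ and $u\ge0$,
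$$c(p,z(p)+u)\le C_1\psi(u),\qquad\psi(u)\le C_2\,c(p,\bar z+u).\tag{12}$$
Writing $\hat z_t=\hat y_t-\ell_t$, we have $\mathcal R_0(T)=\mathbb E\sum_t[\Delta_t+c(p_t,\hat z_t)]$.

Let $e_t=(\hat z_t-\bar z)^+\le Y$, and define
$$B_1=0,\qquad B_{t+1}=(\max\{B_t,e_t\}-\xi_t)^+.$$
Induction gives $I_t\le\rho\bar z+B_t$ and $z_t\le\bar z+\max\{B_t,e_t\}$. Raising the stock to $I_t$ can hurt only if $I_t-\ell_t>z(p_t)$. By (11) and (12), the additional loss is at most
$$C_1\psi(\Delta_t/p_{\min}+B_t)\le4C_1\big(\Delta_t/p_{\min}+\psi(B_t)\big).$$
Unrolling the recursion shows that
$$\psi(B_t)\le\sum_{s<t}\psi(e_s)\,\mathbf I\{\xi_s+\dots+\xi_{t-1}<Y\}.$$
The variable $e_s$ is independent of $\xi_s,\xi_{s+1},\dots$. Wald's identity and (12) yield
$$\mathbb E\sum_t\psi(B_t)\le\frac{Y+M}{\mathbb E\xi}\,\mathbb E\sum_s\psi(e_s)\le C_2\frac{Y+M}{\mathbb E\xi}\,\mathcal R_0(T).$$
Summing the additional losses proves the claim. ∎

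*Proof of (b).* By (10) and continuity, there are interior prices $p_0,p_1$, with $p_1$ near $P$, and $\eta>0$ such that
$$y_0:=z(p_0)+\frac{Pd+\bar V-V(p_0)+\eta P^2}{p_0}<\rho z(p_1).$$
For $x\in[0,1]$, put $p_x=(1-x)p_0+xp_1$ and
$$\ell(x,p)=\frac{Pd+\bar V-V(p)+\eta[P^2-(p-p_x)^2]}p\ge d.$$
This function is $C^2$, and $p^2\partial_p\ell\le\eta(p_x^2-p^2-P^2)<0$. Moreover, $G(x,p)$ is a constant minus $\eta(p-p_x)^2$. So the stated assumptions hold, and $y_0$ is the myopic target in context 0.

Draw contexts uniformly from $\{0,1\}$. Choose $\sigma>0$ with $\rho(z(p_1)-2\sigma)\ge y_0+\sigma$. In each context, $Q$ is continuous, has a unique maximizer, and tends to $-\infty$ as $y\to\infty$. Hence there is $c_0>0$ such that each of the following decisions has regret at least $c_0$:

- choosing $z\le z(p_1)-\sigma$ in context 1;
- choosing $y\ge y_0+\sigma$ in context 0.

Suppose $(x_t,x_{t+1})=(1,0)$. A policy that avoids the first decision is forced into the second whenever $\xi_t\le\sigma$. Summing over disjoint pairs of periods gives $\mathcal R(T)\ge c_0F(\sigma)\lfloor T/2\rfloor/4$. ∎

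For example, part (a) extends the guarantees of Han, Liang et al. [2026] to carry-over, provided that the noise is context-independent, Assumption A holds and $\ell\ge d^*$. The two extremes of the threshold are as follows.

**Corollary 2.**

*(a) A noise law has $d^*\le0$ for all costs, price ranges and $\rho$ if and only if $S/F$ is nonincreasing on $(0,M)$.*

*(b) For fixed costs, price range and $\rho$, the supremum of $d^*$ over smooth noise on $[0,M]$ is $\rho M$.*

*Proof.* (a) The monotonicity condition is $S\ge F(1-F)/f$. At $z(r)$, the left side equals $V'(r)$ and the right side equals $(r+b)z'(r)$. Integrating over $r\in[p,P]$ gives $\bar V-V(p)\ge p(\bar z-z(p))$, so $d^*\le0$.

Conversely, suppose the condition fails at $w$. Take $b=0$, $\rho=1$, $P=F(w)$ and $h=1-F(w)$, so that $\bar z=w$. The expression maximized in (10) vanishes at $P$, where its derivative is $V'(P)-Pz'(P)<0$. It is therefore positive just below $P$.

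(b) Clearly $d^*\le\rho M$. Fix prices $p<r<P$, and let the noise approach the law on $\{0,M\}$ with mass $h/(r+b+h)$ at $M$. Then $z(p)\to0$ and $\bar z\to M$, while $\bar V-V(p)\le M(P-p)$. Substitute in (10) and let $p\to P$. ∎

The condition in (a) is known in reliability theory as *decreasing mean time to failure* [Klefsjö, 1982]. An increasing hazard rate $r=f/(1-F)$ implies it, since $F(z)=\int_0^zr(1-F)\le r(z)S(z)$. Thus uniform and truncated Gaussian noise need no floor.

HDZ mention informally that demand should exceed some range of the noise. If this means $D_t\ge M$ almost surely, it suffices by Theorem 4(a). The weaker reading $\lambda>M$, which gives their queue a positive mean interarrival time, does not suffice. In the proof of Corollary 2(b), $M-\mathbb E\xi\to\tau M$. So for $\rho>\tau$ we can choose $M-\mathbb E\xi<d<d^*$. Theorem 4(b) then gives linear regret with $\lambda=\ell+\mathbb E\xi>M$.

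## 5 Numerical Examples

The following values are evaluations of our formulas.

**Forecast length.** For $\tau=0.95$, the optimal guarantee is $51.3\%$ without forecasts, $58.9\%$ for $k=6$ and $82.3\%$ for $k=29$. A guarantee of $90\%$ requires $k\ge42$.

**Demand floor.** Take $h=\rho=1$, $b=0$, prices in $[4,9]$, and noise with $F(z)=z/(1+z)$ on $[0,9]$. Then $z(p)=p$ and $V(p)=(1+p)\log(1+p)-p$. The maximum in (10) occurs near $p=5.43$ and gives $d^*\approx1.32$.

## 6 Conclusion

With contextual prices and carry-over, the optimal guarantee is a fraction $1/(1+\tau)$ of the myopic benchmark. With $k$ periods of lookahead, it is a fraction $1/(1+\tau^{k+1})$ of the prophet's reward. A floor on demand guarantees the whole benchmark exactly when it is at least $d^*$.

Two questions remain open. Under concavity, we have only located the best cost-independent fraction in $[2-\sqrt2,\,3/4]$. We have also not optimized the learning term in Corollary 1 or extended that corollary to $k\ge1$.
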